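\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

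\title{How fast can fairness constraints recover the target Bayes model?\\
Sharp rates under unknown subpopulation shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity, Mukherjee, Yurochkin and Sun gave a geometric condition under which fair risk minimization on a shifted population returns the Bayes model of the target domain. Their theorem needs infinitely many examples and an exactly fair Bayes model, and it gives no error bound when the condition fails. We remove these restrictions. We first give a recovery criterion that is exact for all compact convex risk sets. We then give an estimator that turns this criterion into a finite-sample guarantee without using any information about the target. For risk parity and equalized odds with a fair Bayes model, the estimator attains the minimax excess target risk. Our upper and lower bounds agree up to universal constants, jointly in the sample size, the VC dimension, the number of groups, and the sizes of the two components of the shift.
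\end{abstract}

\section{Introduction}

Training sets seldom contain demographic groups in the proportions that a model will meet after deployment. The errors of commercial gender classifiers on darker-skinned people are a well-known symptom \cite{buolamwini}. If the deployment proportions are known, the training data can be reweighted. If they are not, one can hope that a fairness constraint makes the correction unnecessary.

Maity, Mukherjee, Yurochkin and Sun \cite{maity} made this hope precise. Their main result (Theorem 4.3 there) assumes that the target Bayes model is fair, and gives a normal cone condition under which fair risk minimization on the training distribution recovers it. In particular, a shift orthogonal to the fairness constraint is harmless however large it is. This is a statement about populations. With a finite sample, the constraint is known only approximately, and a large shift amplifies the error.

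We determine how accurately the target Bayes model can be recovered. Our contributions are the following.
\begin{enumerate}
\item We give a formula for the worst excess target risk of an approximate solution of fair risk minimization. It yields an exact recovery criterion, which also covers cases missed by the condition of \cite{maity} (Theorem \ref{thm:pop}).
\item We give an estimator that is consistent whenever this criterion holds. Its error bound remains valid when the criterion fails and when the Bayes model is only approximately fair (Theorem \ref{thm:upper}).
\item We prove lower bounds for all learners, whether or not their output is fair or belongs to the model class (Theorem \ref{thm:lower}). For a fair Bayes model, they match the upper bound with no logarithmic gap.
\end{enumerate}
Thus, when the Bayes model is fair, a suitably enforced fairness constraint is a minimax optimal response to an unknown subpopulation shift, for all sizes of the shift at once.

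\section{Problem setup}

We use the framework of \cite{maity}. An example consists of features $X$, a label $Y$, a sensitive attribute $A$, and a discriminative attribute $V\in\cV$. We call the values of $Z=(A,V)$ \emph{cells}. The set $\cZ$ of cells has at most $k$ elements. The laws of $Z$ under the training distribution $\tP$ and the target distribution $P^*$ are $p$ and $q$, and $p_z>0$ for all $z\in\cZ$.

The loss $\ell$ takes values in $[0,1]$. The \textbf{risk profile} of a model $h\in\cH$ is the vector $R(h)\in\reals^{\cZ}$ with entries $R_z(h)=\E_{\tP}[\ell(h(X),Y)\mid Z=z]$. The model satisfies \textbf{conditional risk parity} if $R(h)$ lies in the subspace
\[
\cF=\{R: R_{a,v}\text{ depends only on }v\}.
\]
Constant $V$ gives risk parity. For binary classification with the $0$--$1$ loss, $V=Y$ gives equalized odds \cite{hardt}. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, so that $\cF^\perp=\{W:\sum_aW_{a,v}=0\text{ for all }v\}$. Profiles and shifts are measured in the dual pair of norms
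\[
\|R\|^2=\sum_zp_zR_z^2,\qquad \|W\|_*^2=\sum_zW_z^2/p_z,
\]
and $\dist$ refers to $\|\cdot\|$. Our assumptions, for a parameter $\gamma\in[0,1]$, are:
\begin{enumerate}
\item[(A1)] The set $\{R(h):h\in\cH\}$ is closed. Its convex hull is denoted by $\cR$.
\item[(A2)] Each $h\in\cH$ has the same risk profile under $P^*$ as under $\tP$.
\item[(A3)] Every minimizer $R$ of $\ip qR$ over $\cR$ has $\dist(R,\cF)\le\gamma$.
\end{enumerate}
For $\gamma=0$ these are the assumptions of \cite{maity}, with closedness added so that minima exist. Among the minimizers in (A3), those with the least training risk $\ip pR$ form a face of $\cR$. This face contains an extreme point of $\cR$, hence a profile $R^*=R(h^*)$ with $h^*\in\cH$. We call $h^*$ the Bayes model. The \textbf{excess target risk} is $\cE(h)=\ip q{R(h)-R^*}$.

Let $q'_{a,v}=p_{a,v}q_v/p_v$, where $p_v$ and $q_v$ are the marginals of $V$. The shift $q-p$ is the sum of $q-q'\in\cF^\perp$ and $q'-p$. Throughout, $\chi$ and $\Delta$ are upper bounds on the sizes of these two components:
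\begin{equation}\label{eq:sizes}
\|q-q'\|_*\le\chi,\qquad \|q'-p\|_1=\sum_v|q_v-p_v|\le\Delta .
\end{equation}

The learner receives $n$ i.i.d.\ examples from $\tP$ and nothing from $P^*$. The class of functions $(x,y)\mapsto\ell(h(x),y)$ has pseudo-dimension at most $d$, where $d\ge1$, and satisfies the usual measurability conditions. For the binary $0$--$1$ loss, this is the VC dimension of $\cH$. We treat both the case where $p$ is unknown and the case where it is known. Our rates involve the function
\begin{equation}\label{eq:eps}
\eps(d,\chi)^2=\min\left\{1,\ \frac1n\left[d+\min\Big\{k,\ d\log\Big(e+\frac n{d(1+\chi^2)}\Big)\Big\}+\sqrt k\,(dm)^{1/4}\right]\right\},
\end{equation}
where $m=\min\{n,k\}$ if $p$ is unknown, and $m$ equals the first argument $d$ if $p$ is known. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{The cost of recovery under risk parity}

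We begin with constant $V$. Then $q'=p$, and \eqref{eq:sizes} says that the chi-square divergence of $q$ from $p$ is at most $\chi^2$. By \cite[Corollary 4.4]{maity}, every such shift is harmless in the population. Here is its cost in a sample.

\begin{theorem}\label{thm:RP}
Let $n\ge d\ge1$, $k\ge2$ and $\chi\ge0$. Consider the problems in which
\begin{enumerate}
\item $V$ is constant and there are at most $k$ groups;
\item (A1)--(A3) hold with $\gamma=0$;
\item the pseudo-dimension is at most $d$, and $\|q-p\|_*\le\chi$.
\end{enumerate}
The minimax excess target risk over these problems is of order
\[
\rho=\min\big\{1,\ \sqrt{d/n}+\chi\,\eps(d,\chi)\big\}.
\]
That is, an estimator that depends on neither $q$ nor $\chi$ has $\cE\le C\rho$ with probability at least $9/10$ on every such problem. For a suitable $\cH$, every learner has $\cE\ge c\rho$ with probability at least $1/8$ on some such problem.
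\end{theorem}

A learner who knew $p$ and $q$ could achieve $(1+\chi)\sqrt{d/n}$ by importance weighting. The two terms of \eqref{eq:eps} that involve $k$ are therefore the price of knowing only that the Bayes model is fair.

These terms have different origins. The last one is the cost of \emph{testing} which candidate model is fair. For fixed $\chi>0$ and a small fixed accuracy, it makes the sample complexity $d+k^{2/3}d^{1/3}$ when $p$ is unknown and $d+\sqrt{kd}$ when $p$ is known. The middle term appears at higher accuracy. A class of small dimension can contain so many nearly identical models that finding the fair one amounts to \emph{estimating} all the group risks. As $n\to\infty$, the rate becomes $\sqrt{d/n}+\chi\sqrt{(d+k)/n}$.

\section{The cost of recovery under conditional risk parity}

\subsection{An exact criterion for recovery}

Fair risk minimization (FRM) minimizes $\ip pR$ over $\cR\cap\cF$. Let $\cN$ be the normal cone of $\cR$ at $R^*$ and $\Pi_\cF$ the Euclidean projection on $\cF$. The condition of \cite[Theorem 4.3]{maity} is $\Pi_\cF(q-p)-q\in\cN+\cF^\perp$, or equivalently
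\begin{equation}\label{eq:old}
-p\in\cN+\cF^\perp .
\end{equation}
To obtain a quantitative statement, consider the cone $\cK=\{x\in\cF:\ip px\le0\}$ of fair directions that do not increase the training risk. Its polar is $\cK^\circ=\{\kappa p:\kappa\ge0\}+\cF^\perp$. Define the \textbf{recovery modulus}
\[
\omega(t)=\max\{\ip q{R-R^*}: R\in\cR,\ \dist(R-R^*,\cK)\le t\},\qquad t\ge0 .
\]

\begin{theorem}\label{thm:pop}
Under (A1) and (A2), for every $t\ge0$,
\begin{equation}\label{eq:dual}
\omega(t)=\inf_{W\in\cK^\circ}\Big\{t\|W\|_*+\max_{R\in\cR}\ip{q-W}{R-R^*}\Big\}.
\end{equation}
Moreover:
\begin{enumerate}
\item $\omega(t)\to\omega(0)$ as $t\to0$.
\item If (A3) holds with $\gamma=0$, then all solutions of FRM minimize the target risk if and only if $\omega(0)=0$.
\item For $\Gamma\ge0$, we have $\omega(t)\le\Gamma t$ for all $t\ge0$ if and only if $q-W\in\cN$ for some $W\in\cK^\circ$ with $\|W\|_*\le\Gamma$.
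\end{enumerate}
\end{theorem}

Condition \eqref{eq:old} makes a fair $R^*$ a solution of FRM. If that solution is unique, then $\omega(0)=0$. If \eqref{eq:old} holds for a slightly larger shift, with $p+s(p-q)$ in place of $p$ for some $s>0$, then dividing by $s$ gives $q\in\cK^\circ+\cN$, and so $\omega(t)=O(t)$.

Recovery can also occur without \eqref{eq:old}. The necessity proof in \cite{maity} assumes the existence of Lagrange multipliers, which requires a constraint qualification.

\begin{example}
Let $A,V\in\{0,1\}$, let $q$ be uniform, and let $p_{a,0}=1/8$, $p_{a,1}=3/8$. Put $f_{a,0}=1$, $f_{a,1}=-1/2$, $f'_{a,v}=(-1)^a$, and
\[
\cR=\{\tfrac12\one+\tfrac14(xf+yf'):x^2\le y\le x\}.
\]
This is a risk set: take $X=Z$, $Y=0$ and the absolute loss. Since $\ip qf=1/4$ and $\ip q{f'}=0$, the unique target minimizer is $R^*=\frac12\one$. It is also the only fair profile, so FRM recovers it. Letting $x\to0$ along $y=x^2$ shows that $\ip\nu f\le0$ for every $\nu\in\cN+\cF^\perp$. But $\ip{-p}f=1/8$, so \eqref{eq:old} fails. Here $\omega(t)=\sqrt t/8$ for $t\le1/4$.
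\end{example}

\subsection{Fair risk minimization from a finite sample}

The empirical profile of a fair model looks unfair because of sampling noise. We therefore constrain unbiased estimates of the squared disparities. Fix $\delta\in(0,1)$ and put $D=\lceil d+|\cV|+\log(1/\delta)\rceil$.

Draw $N\sim\mathrm{Poisson}(n/2)$ and let $N_z$ be the number of examples in cell $z$ among the first $N$. For $h\in\cH$ and $u\in[0,1]^{\cV}$, write $g_i=\ell(h(X_i),Y_i)-u_{V_i}$ and
\[
U_z(h,u)=\frac1{N_z(N_z-1)}\sum_{\substack{i,j\le N,\ i\ne j\\ Z_i=Z_j=z}}g_ig_j ,
\]
with $U_z=0$ if $N_z<2$. This estimates $(R_z(h)-u_v)^2$ for $z=(a,v)$. Let $\cS$ consist of all sets of at most $D$ cells and all level sets $\{z:N_z\le t\}$, $t\ge0$. Set $\lambda_z=np_z/2$ and $\tau=D+\sqrt{DJ}$, where
\[
\begin{array}{lll}
J=\min\{n,k\},&\beta_z=1&\text{if $p$ is unknown},\\[2pt]
J=k,&\beta_z=1/\min\{1,\max\{\lambda_z,\sqrt{D/k}\}\}&\text{if $p$ is known}.
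\end{array}
\]
For a large universal constant $C_1$, let $(\hat h,\hat u)$ solve the following problem to within $1/n$ in the objective:
\begin{equation}\label{eq:est}
\left\{\begin{aligned}
&\min_{h\in\cH,\ u\in[0,1]^{\cV}}&&\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)\\
&\text{subject to}&&\sum_{z\in S}N_zU_z(h,u)\le C_1(\tau+n\gamma^2)\quad\text{for all }S\in\cS,\\
&&&\sum_{z}\beta_zU_z(h,u)\le C_1(\tau+n\gamma^2)
\end{aligned}\right\}.
\end{equation}
If $N>n$ or the problem is infeasible, $\hat h$ is an arbitrary element of $\cH$. The last constraint controls rare cells. The others prevent a model from using the noise in well-sampled cells to hide a disparity in the cells that matter to the target.

\begin{theorem}\label{thm:upper}
Assume that
\begin{enumerate}
\item (A1)--(A3) hold and the pseudo-dimension is at most $d$;
\item the shift satisfies \eqref{eq:sizes}.
\end{enumerate}
Let $\bar\gamma=\gamma$ if $p$ is known, and $\bar\gamma=(\gamma^2+\gamma\sqrt{k/n})^{1/2}$ otherwise. With probability at least $1-\delta$,
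\begin{align}
\cE(\hat h)&\le\omega\big(C\eps(D,0)+C\bar\gamma\big),\label{eq:upA}\\
\cE(\hat h)&\le\Delta+C\sqrt{D/n}+C\chi\,\big(\eps(D,\chi)+\bar\gamma\big).\label{eq:upB}
\end{align}
\end{theorem}

The estimator uses none of $q$, $\chi$, $\Delta$ and $\omega$. For $\gamma=0$, \eqref{eq:upA} and Theorem \ref{thm:pop} show that it is consistent whenever population FRM recovers the Bayes risk. The rate is $n^{-1/2}$ whenever $q\in\cK^\circ+\cN$. Bound \eqref{eq:upB} needs no geometric condition. It assigns a separate cost to each component of the shift.

\subsection{No learner recovers faster}

\begin{theorem}\label{thm:lower}
Let $n\ge d\ge1$, $\chi,\Delta\ge0$ and $\gamma\in[0,1]$. Consider binary classification with the $0$--$1$ loss in either of two settings:
\begin{enumerate}
\item $V$ is constant, $\Delta=0$ and $k\ge3$ ($k\ge2$ suffices if $\gamma=0$);
\item $V=Y$ and $k\ge6$ ($k\ge4$ suffices if $\gamma=0$).
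\end{enumerate}
There is a finite class $\cH$ of VC dimension at most $d$ with the following property. For every learner, some pair $(\tP,P^*)$ with at most $k$ cells satisfies (A1)--(A3) and \eqref{eq:sizes}, and with probability at least $1/8$ the learner's output has
\[
\cE\ge c\min\big\{1,\ \Delta+\sqrt{d/n}+\chi\,(\eps(d,\chi)+\gamma)\big\}.
\]
The learner may know $\chi,\Delta,\gamma$ and may output any randomized classifier.
\end{theorem}

In the hard instances, the full conditional laws given $Z$ agree in the two domains, and $\cH$ contains a classifier that is optimal among all functions of $X$. The bound is thus not caused by misspecification.

\begin{corollary}\label{cor:minimax}
In the two settings of Theorem \ref{thm:lower}, suppose that $\gamma=0$ or that $p$ is known. In the sense of Theorem \ref{thm:RP}, the minimax excess target risk is of order
\[
\min\big\{1,\ \Delta+\sqrt{d/n}+\chi\,(\eps(d,\chi)+\gamma)\big\},
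\]
and \eqref{eq:est} attains it for all $\chi$ and $\Delta$ at once.
\end{corollary}

\noindent\textbf{Risk parity:} The whole shift is orthogonal to the constraint. Its cost vanishes as $n\to\infty$ if the Bayes model is fair. Otherwise a worst-case cost of order $\min\{1,\chi\gamma\}$ remains.

\medskip
\noindent\textbf{Equalized odds:} A change of group proportions within each label costs the same as under risk parity. A change of the label proportions costs $\Delta$ in the worst case, whatever the sample size. On a given instance, \eqref{eq:upA} can reduce this cost, or remove it, through the geometry of $\cR$.

\begin{remark}
For $k\ge n^2/d$, the lower bound is at least $c\min\{1,\chi\}$. Population recovery extends to continuous sensitive attributes \cite[Appendix B]{maity}, but that extension therefore has no distribution-free rate.
\end{remark}

\subsection{Related work}

Risk profiles, condition \eqref{eq:old}, and the idea of splitting the shift along the fairness constraint come from \cite{maity}. Blum and Stangl \cite{blum} showed that equal opportunity can undo under-representation and label bias in a stylized model. Sharma and Deshpande \cite{sharma} extended this to Massart noise and to general classes with a fair and robust optimum. Those theorems concern populations with two groups, and they allow label corruption, which we do not. Finite-sample corrections by reweighting use information about the target: Asiaee and Aryan \cite{asiaee} take the target proportions as given, and Diana and Tolbert \cite{diana} use an unbiased sample. The standard analyses of empirical FRM \cite{agarwal,donini} estimate the constraint group by group and bound the risk in the training domain. We know of no earlier minimax rate for the problem studied here.

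Lum, Zhang and Bower \cite{lum} correct the upward bias of estimates of between-group variance. Monteiro Paes et al.\ \cite{paes} audit a fixed model with a sample size that grows like $\sqrt k$. Statistics built from repeated observations of a cell are standard in distribution testing. For $d=1$ and unknown $p$, the last term of \eqref{eq:eps} has the exponents of closeness testing in Hellinger distance \cite{dk,dkw}. Its dependence on $d$ parallels the dependence on the log-confidence in \cite{dgkpp}. Our lower bound for this term adapts Paninski's paired perturbations \cite{paninski} and the masking of light elements by heavy ones, as in \cite{dk}. The additional task here is to convert a failure to test into a loss of target accuracy for an arbitrary learner.

Theorem \ref{thm:pop} is an application of convex duality. Lemma \ref{lem:chain} uses chaining started at a level set by the moment order, as in \cite{dirksen}. Lemma \ref{lem:HW} is related to the uniform Hanson--Wright inequalities of \cite{kmr,adamczak}, which take suprema over matrices rather than over functions of the data.

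\section{Summary and discussion}

We replaced the population recovery theorem of \cite{maity} by an exact criterion and a finite-sample bound. For risk parity and equalized odds with a fair Bayes model, the bound is optimal in all its parameters.

Three questions remain. When $\gamma>0$ and $p$ is unknown, we do not know whether the term $\gamma\sqrt{k/n}$ in $\bar\gamma^2$ is needed. We have not determined the optimal dependence on $|\cV|$ when it is much larger than $d$. Finally, our results are statistical: \eqref{eq:est} is nonconvex in general, and we make no claim about its running time.

\appendix
\section{Supplementary proofs}

\subsection{Proof of Theorem \ref{thm:pop}}

For a closed convex cone,
\begin{equation}\label{eq:distK}
\dist(x,\cK)=\max\{\ip Wx:W\in\cK^\circ,\ \|W\|_*\le1\}.
\end{equation}
Hence $\inf_{W\in\cK^\circ}\{t\|W\|_*-\ip Wx\}$ equals $0$ if $\dist(x,\cK)\le t$, and $-\infty$ otherwise. It follows that
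\[
\omega(t)=\max_{R\in\cR}\inf_{W\in\cK^\circ}\{t\|W\|_*+\ip{q-W}{R-R^*}\}.
\]
The expression is continuous, affine in $R$ and convex in $W$, and $\cR$ is compact and convex. Sion's minimax theorem gives \eqref{eq:dual}.

\textbf{Part 1.} The function $\omega$ is nondecreasing. Fixing $W$ in \eqref{eq:dual}, letting $t\to0$, and then optimizing over $W$ gives $\limsup_{t\to0}\omega(t)\le\omega(0)$.

\textbf{Part 2.} Since $R^*\in\cF$, the maximum defining $\omega(0)$ is over $\cR_0=\{R\in\cR\cap\cF:\ip pR\le\ip p{R^*}\}$. This set contains all FRM solutions, which proves the ``if'' direction. Conversely, suppose that all FRM solutions minimize the target risk. As $R^*$ has the least training risk among target minimizers, it solves FRM. So $\cR_0$ is exactly the solution set, and $\omega(0)=0$.

\textbf{Part 3.} The bound $\omega(t)\le\Gamma t$ holds for all $t$ if and only if $\ip q{R-R^*}\le\Gamma\dist(R-R^*,\cK)$ on $\cR$. By \eqref{eq:distK}, this says that $\max_R\min_W\ip{q-W}{R-R^*}\le0$, where $W$ ranges over the compact convex set $\{W\in\cK^\circ:\|W\|_*\le\Gamma\}$. Exchanging the maximum and the minimum gives the claim. \qed

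\subsection{Maximal inequalities}

Call a class of $[-1,1]$-valued functions \emph{regular} if, for every probability measure $Q$ and $0<\eta\le1$, it has an $\eta$-cover in $L^2(Q)$ of log-cardinality at most $CD\log(e/\eta)$. A class of pseudo-dimension $O(D)$ is regular \cite[Theorem 2.6.7]{vdvw}. Products of two regular classes are regular. Covering $[0,1]^{\cV}$ by a grid shows that
\[
\cG=\{(x,a,v,y)\mapsto\ell(h(x),y)-u_v:\ h\in\cH,\ u\in[0,1]^{\cV}\}
\]
is regular. Write $r_g(z)=\E_{\tP}[g\mid Z=z]$. By Jensen's inequality, a cover of $\cG$ under $\sum_zQ_z\tP(\cdot\mid z)$ gives a cover of $\{r_g\}$ under $Q$. So $\{r_g\}$ and $\{r_g^2\}$ are regular too.

Let $f$ range over a regular class. Let the points $x_i$ and the vector $\theta$ be fixed, and let $\sigma_i$ be independent random signs or standard Gaussians. Dudley's inequality with tails \cite[Theorem 8.1.6]{vershynin}, applied with $Q=\sum_i\theta_i^2\delta_{x_i}/|\theta|^2$, gives
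\begin{equation}\label{eq:dudley}
\Big\|\sup_f\Big|\sum_i\sigma_i\theta_if(x_i)\Big|\Big\|_{L^s}\le C\sqrt s\,|\theta|\qquad(s\ge D).
\end{equation}
Now let $\zeta_1,\dots,\zeta_N$ be independent, not necessarily identically distributed. Put $\xi_i(f)=f(\zeta_i)-\E f(\zeta_i)$ and define the random seminorm $\Psi(\theta)=\sup_f|\ip\theta{\xi(f)}|$. Symmetrization and \eqref{eq:dudley} give
\begin{equation}\label{eq:psi}
\|\Psi(\theta)\|_{L^s}\le C\sqrt s\,|\theta|\qquad(s\ge D).
\end{equation}
For bounded $T\subset\reals^N$, let $\rad(T)=\sup_{T}|\theta|$ and $w(T)=\E\sup_{T}|\ip G\theta|$, where $G$ is a standard Gaussian vector.

\begin{lemma}\label{lem:chain}
$\|\sup_{\theta\in T}\Psi(\theta)\|_{L^D}\le C\big(w(T)+\sqrt D\rad(T)\big)$.
\end{lemma}

\begin{proof}
We may assume that $T$ is finite, and rescale $\Psi$ so that $C=1$ in \eqref{eq:psi}. Talagrand's majorizing measure theorem \cite[Theorem 8.6.1]{vershynin} gives sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ whose nearest-point maps $\pi_j$ satisfy
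\[
\sup_{\theta\in T}\sum_{j\ge0}2^{j/2}|\theta-\pi_j\theta|\le Cw(T).
\]
Let $j_0\ge1$ be the least integer with $2^{j_0}\ge D$. Let $\Xi$ be the supremum of $\Psi(x)/(2^{j/2}|x|)$ over $j\ge j_0$ and nonzero $x\in T_j\cup(T_j-T_{j-1})$. Level $j$ has at most $2^{2^{j+1}}$ vectors. Markov's inequality with $s=2^{j+1}$ gives, for $t\ge6$,
\[
\Pr(\Xi>t)\le\sum_{j\ge j_0}(2\sqrt2/t)^{2^{j+1}}\le2(2\sqrt2/t)^{2D}.
\]
Thus $\|\Xi\|_{L^D}\le C$. The expansion $\theta=\pi_{j_0}\theta+\sum_{j>j_0}(\pi_j\theta-\pi_{j-1}\theta)$ gives $\Psi(\theta)\le C\,\Xi\,(\sqrt D\rad(T)+w(T))$.
\end{proof}

\begin{lemma}\label{lem:HW}
For every $N\times N$ matrix $M$ with zero diagonal,
\[
\Big\|\sup_f|\xi(f)^\top M\xi(f)|\Big\|_{L^D}\le C\big(\sqrt D\,\|M\|_F+D\,\|M\|_{\rm op}\big).
\]
\end{lemma}

\begin{proof}
For a uniformly random set $I$ of indices, let $M_I$ retain the entries of $M$ in $I\times I^c$ and be zero elsewhere. Then $M=4\E_IM_I$, and neither norm of $M_I$ exceeds that of $M$. Given $I$, the variables indexed by $I^c$ can be replaced by independent copies. So it suffices to bound $\sup_{f,f'}|\xi(f)^\top M\xi'(f')|$ for an arbitrary matrix $M$, where $(\xi',\Psi')$ is an independent copy of $(\xi,\Psi)$.

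This supremum is $\sup_T\Psi$ for $T=\{M\xi'(f')\}$. Since $w(T)=\E_G\Psi'(M^\top G)$, Minkowski's inequality and \eqref{eq:psi} give $\|w(T)\|_{L^D}\le C\sqrt D\|M\|_F$. Also, $\rad(T)$ is the supremum of $\Psi'$ over the ellipsoid $\{M^\top x:|x|\le1\}$. This ellipsoid has width at most $\|M\|_F$ and radius $\|M\|_{\rm op}$. By Lemma \ref{lem:chain},
\[
\|\rad(T)\|_{L^D}\le C(\|M\|_F+\sqrt D\|M\|_{\rm op}).
\]
Applying Lemma \ref{lem:chain} to $\Psi$ and $T$, conditionally on $\xi'$, completes the proof.
\end{proof}

Put $B=\sqrt{1+J/D}$. Then $DB\le\tau$ and $J/B\le\tau$.

\begin{lemma}\label{lem:cells}
Let $(\Upsilon_z)_{z\in\cZ}$ be independent, with values in $[0,B]$ and $\sum_z\E\Upsilon_z^2\le CJ$. Then
\[
\Big\|\sum_z\Upsilon_z^2\Big\|_{L^D}\le C(J+D),\qquad
\Big\|\sup_{g\in\cG}\Big|\sum_z(\Upsilon_z-\E\Upsilon_z)r_g(z)^2\Big|\Big\|_{L^D}\le C\tau .
\]
\end{lemma}

\begin{proof}
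Bernstein's inequality bounds the first norm by $C(J+DB^2)$. Symmetrization and \eqref{eq:dudley} bound the second by $C\sqrt D\,\|(\sum_z\Upsilon_z^2)^{1/2}\|_{L^D}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $n\ge C_0D$ for a large constant $C_0$. Otherwise both bounds are trivial, because $\cE\le1$ and $\dist(R-R^*,\cK)\le1$ on $\cR$. Extend the sample to an infinite sequence, so that the $N_z$ are independent Poisson variables with means $\lambda_z$.

By Markov's inequality, a random variable exceeds $20e$ times its $L^D$ norm with probability at most $\delta/20$. We use this, sometimes conditionally, to turn moment bounds into events. The proof uses fewer than $20$ events, each failing with probability at most $\delta/20$, and we work on their intersection. The first two are $N\le n$ and, by \eqref{eq:psi},
\begin{equation}\label{eq:unif}
\sup_{h\in\cH}\Big|\frac1n\sum_{i\le n}\ell(h(X_i),Y_i)-\ip p{R(h)}\Big|\le C\sqrt{D/n}.
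\end{equation}

We identify $(h,u)$ with the corresponding $g\in\cG$. Write $I_z=\one\{N_z\ge2\}$ and $\mu_z=\min\{1,\lambda_z\}$. Then
\begin{equation}\label{eq:basic}
c\mu_z^2\le\E I_z\le\mu_z^2,\qquad 1\le\beta_z\le\min\{B,1/\mu_z\}.
\end{equation}
Let $\bar\tau=D+\sqrt k(Dm)^{1/4}+n\bar\gamma^2$, where $m=D$ if $p$ is known and $m=\min\{n,k\}$ otherwise. Either $k\le D$ or $m\ge D$, so $\sqrt{kD}\le\bar\tau$ and $\tau+n\gamma^2\le2\bar\tau$. If $p$ is unknown, then $J=m$ and also $\sqrt{k(\tau+n\gamma^2)}\le2\bar\tau$.

\medskip\noindent\textbf{Step 1: decomposing the constraints.}
Condition on $N$ and $Z_1,\dots,Z_N$, and center $\xi$ conditionally. The family $\cS$ is now fixed and has VC dimension $O(D)$. So $\cG'=\{g\one_S(Z):g\in\cG,\ S\in\cS\}$ is regular, and it contains $\cG$. For either choice of weights $b_z=N_zI_z$ or $b_z=\beta_zI_z$, and any $f\in\cG'$,
\begin{equation}\label{eq:hoeff}
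\sum_zb_zU_z(f)=\sum_zb_zr_f(z)^2+2\ip{\theta(f)}{\xi(f)}+\xi(f)^\top M\xi(f).
\end{equation}
Here $\theta_i(f)=b_zr_f(z)/N_z$ if $Z_i=z$. The entry $M_{ij}$ equals $b_z/(N_z(N_z-1))$ if $i\ne j$ and $Z_i=Z_j=z$, and is zero otherwise. With $\Sigma=\sum_z\beta_z^2I_z$, both choices satisfy $\|M\|_F^2\le2\Sigma$ and $\|M\|_{\rm op}\le B$.

By \eqref{eq:basic}, $\E\Sigma\le k$. If $p$ is unknown, then also $\E\Sigma\le\sum_z\lambda_z\le n$. So $\E\Sigma\le J$, and Lemma \ref{lem:cells} applies to $\Upsilon_z=\beta_zI_z$. Together with Lemma \ref{lem:HW}, it gives, for both choices of weights,
\begin{equation}\label{eq:quad}
\sup_{f\in\cG'}|\xi(f)^\top M\xi(f)|\le C\tau .
\end{equation}
For $b_z=\beta_zI_z$, the set $T=\{\theta(g):g\in\cG\}$ has radius at most $\sqrt\Sigma$. By \eqref{eq:dudley} for the class $\{r_g\}$, its width is at most $C\sqrt{D\Sigma}$. Lemma \ref{lem:chain} therefore bounds the linear term of \eqref{eq:hoeff} by $C\tau$, uniformly in $g$. The second part of Lemma \ref{lem:cells} handles the first term, and we obtain
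\begin{equation}\label{eq:beta}
\sup_{g\in\cG}\Big|\sum_z\beta_zU_z(g)-\sum_z\beta_z(\E I_z)r_g(z)^2\Big|\le C\tau .
\end{equation}

\medskip\noindent\textbf{Step 2: the Bayes model is feasible.}
Let $u^*_v=\sum_ap_{a,v}R^*_{a,v}/p_v$ and let $g^*$ correspond to $(h^*,u^*)$. Then $\|r_{g^*}\|=\dist(R^*,\cF)\le\gamma$. Since $\beta_z\E I_z\le\lambda_z$, \eqref{eq:beta} gives $\sum_z\beta_zU_z(g^*)\le n\gamma^2+C\tau$.

Now take $b_z=N_zI_z$. The Poisson moment generating function gives $\E\exp(\sum_zN_zr_{g^*}(z)^2)\le e^{n\gamma^2}$. So $|\theta(g^*)|^2=\sum_zb_zr_{g^*}(z)^2\le n\gamma^2+D+3$ outside an event of probability $\delta/20$. For $f=g^*\one_S$, the linear term in \eqref{eq:hoeff} equals $2\ip{\theta(g^*)}{\xi(f)}$. By \eqref{eq:psi} for $\cG'$, it is at most $C\sqrt D|\theta(g^*)|$ for all $S\in\cS$ at once. With \eqref{eq:quad}, this gives $\sum_{z\in S}N_zU_z(g^*)\le C(\tau+n\gamma^2)$.

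No constant so far depends on $C_1$. We fix $C_1$ large enough that $g^*$ is feasible. Then \eqref{eq:unif} implies
\begin{equation}\label{eq:train}
\ip p{R(\hat h)-R^*}\le C\sqrt{D/n}.
\end{equation}
From now on, $r=r_{\hat g}$, where $\hat g$ corresponds to $(\hat h,\hat u)$. Note that $R(\hat h)-r\in\cF$.

\medskip\noindent\textbf{Step 3: rare cells.}
Feasibility of $\hat g$, \eqref{eq:basic} and \eqref{eq:beta} give $\sum_z\beta_z\mu_z^2r_z^2\le C(\tau+n\gamma^2)$. If $p$ is unknown, Cauchy--Schwarz and $|r_z|\le1$ give $\sum_z\mu_zr_z^2\le(k\sum_z\mu_z^2r_z^2)^{1/2}$. If $p$ is known, the cells with $\lambda_z<\sqrt{D/k}$ contribute at most $\sqrt{kD}$ to $\sum_z\mu_zr_z^2$, and the other cells have $\beta_z=1/\mu_z$. In both cases,
\begin{equation}\label{eq:rare}
\sum_z\mu_zr_z^2\le C\bar\tau .
\end{equation}

\medskip\noindent\textbf{Step 4: from counts to probabilities.}
Let $\Lambda_z=\lambda_z\one\{\lambda_z>4,\ N_z<\lambda_z/2\}$. For every cell,
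\[
\lambda_z\le2N_zI_z+4\mu_z+\Lambda_z .
\]
At most $J$ cells have $\lambda_z>4$. The Poisson lower tail bound gives $\Pr(\Lambda_z>y)\le e^{-y/8}$. Hence $\E\Lambda_z\le8\mu_z$ and $\sum_z\E\Lambda_z^2\le CJ$. Lemma \ref{lem:cells} and \eqref{eq:rare} give $\sum_z\min\{\Lambda_z,B\}r_z^2\le C\bar\tau$.

The same tail bound gives $\E\exp((\Lambda_z-B)_+/16)\le1+e^{-B/8}$. So, outside an event of probability $\delta/20$,
\[
\sum_z(\Lambda_z-B)_+\le16(Je^{-B/8}+D+3)\le C\tau .
\]
Put $A_S=\sum_{z\in S}N_zI_zr_z^2$. We have shown that
\begin{equation}\label{eq:transfer}
n\sum_{z\in S}p_zr_z^2\le4A_S+C\bar\tau\qquad\text{for all }S\subset\cZ .
\end{equation}

\medskip\noindent\textbf{Step 5: localization.}
Let $S\in\cS$ be any one set chosen as a function of the counts, and condition as in Step 1. Let $N_S=\sum_{z\in S}N_z$ and
\[
\kappa_S=\min\{|S|,\ D\log(e+N_S/D)\}.
\]
With $b_z=N_zI_z$, consider
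\[
T=\Big\{\frac{\theta(g\one_S)}{\max\{|\theta(g\one_S)|,\sqrt D\}}:g\in\cG\Big\}.
\]
This set lies in the unit ball of a subspace of dimension at most $|S|$, so $w(T)\le\sqrt{|S|}$.

The map $x\mapsto x/\max\{|x|,\sqrt D\}$ is $D^{-1/2}$-Lipschitz. Also, $|\theta(g\one_S)-\theta(g'\one_S)|\le\sqrt{N_S}\,\|r_g-r_{g'}\|_{L^2(Q)}$, where $Q_z=N_z/N_S$ on $S$. (If $N_S=0$, there is nothing to prove.) So $T$ has $\eta$-covers of log-cardinality at most $CD\log((e+N_S/D)/\eta)$. Dudley's inequality now gives $w(T)\le C\sqrt{\kappa_S}$.

Since $|\theta(\hat g\one_S)|^2=A_S$, Lemma \ref{lem:chain} yields
\[
2|\ip{\theta(\hat g\one_S)}{\xi(\hat g\one_S)}|\le C\sqrt{D+\kappa_S}\,\max\{\sqrt{A_S},\sqrt D\}\le\tfrac12A_S+C(D+\kappa_S).
\]
Combining this with \eqref{eq:hoeff}, \eqref{eq:quad} and the constraint for $S$ gives
\begin{equation}\label{eq:local}
A_S\le C(\tau+n\gamma^2+\kappa_S).
\end{equation}
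We apply this to three sets only: $\cZ$, and the sets $S_0,S_1$ defined below.

\medskip\noindent\textbf{Step 6: proof of \eqref{eq:upA}.}
For $S=\cZ$, we have $N_S\le n$. So \eqref{eq:transfer}, \eqref{eq:local} and $\|r\|\le1$ give $\|r\|\le C(\eps(D,0)+\bar\gamma)$.

Let $x=R(\hat h)-R^*$, and let $y$ be its projection on $\cF$ in the norm $\|\cdot\|$. Then $\|x-y\|\le\|r\|+\gamma$. Since $\one\in\cF$, we have $\ip py=\ip px$, and so $y-\ip px_+\one\in\cK$. By \eqref{eq:train},
\[
\dist(x,\cK)\le\|r\|+\gamma+C\sqrt{D/n}\le C(\eps(D,0)+\bar\gamma).
\]
The definition of $\omega$ gives \eqref{eq:upA}.

\medskip\noindent\textbf{Step 7: proof of \eqref{eq:upB}.}
Let $W=q-q'\in\cF^\perp$. Writing $q=p+(q'-p)+W$ and using \eqref{eq:train}, we get
\begin{equation}\label{eq:split}
\cE(\hat h)\le C\sqrt{D/n}+\Delta+\ip W{r-r_{g^*}}\le C\sqrt{D/n}+\Delta+\chi\gamma+\ip Wr .
\end{equation}
Put
\[
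s=e+\frac n{D(1+\chi^2)},\qquad t=s\Big(1+\frac{k+n\gamma^2}D\Big).
\]
Let $S_0$ consist of the $\min\{D,|\cZ|\}$ cells with the largest $|W_z|$, and let $S_1=\{z:N_z\le t\}$. Then $\kappa_{S_0}\le D$. Since $N_{S_1}\le kt$ and $\log(1+y)\le\min\{y,\sqrt y\}$,
\[
\kappa_{S_1}\le\min\{k,D\log s\}+C(D+\sqrt{kD}+n\gamma^2)\le\min\{k,D\log s\}+C\bar\tau .
\]
By \eqref{eq:transfer}, \eqref{eq:local} and $\|r\|\le1$,
\[
\sum_{z\in S_0\cup S_1}W_zr_z\le\chi\Big(\sum_{z\in S_0\cup S_1}p_zr_z^2\Big)^{1/2}\le C\chi\,(\eps(D,\chi)+\bar\gamma).
\]
Because $\|W\|_1\le2$, the cells outside $S_0$ have $|W_z|\le2/D$, so $\sum_{z\notin S_0}W_z^2\le4/D$. The cells outside $S_1$ have $N_z>t>2$. By \eqref{eq:local}, $A_\cZ\le C(D+k+n\gamma^2)$. Therefore
\[
\sum_{z\notin S_0\cup S_1}W_zr_z\le\Big(\frac4D\cdot\frac{A_\cZ}t\Big)^{1/2}\le\frac C{\sqrt s}\le C(1+\chi)\sqrt{D/n}.
\]
As $\sqrt{D/n}\le\eps(D,\chi)$, substituting the last two displays in \eqref{eq:split} proves \eqref{eq:upB}. \qed

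\subsection{Proof of Theorem \ref{thm:lower}}

We give one construction for each term of the bound and use the one whose term is largest. Labels are $\pm1$, and groups of zero mass in both domains are discarded. In Constructions 1--4, $V$ is constant.

Call $\E_{P^*}[Y\one\{X=x\}]$ the \emph{margin} at $x$. The excess risk of a classifier is the sum of the absolute margins at the points where it disagrees with the sign of the margin. For a randomized classifier, read each indicator of error below as a probability of error.

Each construction gives a prior on instances, a number $\alpha$, and a variable $\Phi\in[0,1]$ such that $\cE\ge\alpha\Phi$ and $\E\Phi\ge1/4$. Then $\Pr(\Phi\ge1/8)\ge1/8$. Hence on some instance, $\cE\ge\alpha/8$ with probability at least $1/8$. The vector $p$ is deterministic, and may be given to the learner, except in the unknown-$p$ version of Construction 3.

\medskip\noindent\textbf{Construction 1: the term $(1+\chi)\sqrt{d/n}$.}
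Let $\cH=\{h_\sigma:\sigma\in\{\pm1\}^d\}$, where $h_\sigma(0)=1$ and $h_\sigma(j)=\sigma_j$ for $j\in[d]$. Put $M=1/(1+\chi^2)$ and $\alpha=\frac14\min\{1,\sqrt{d/(nM)}\}$, and draw $\sigma$ uniformly. Group $1$ has mass $M$, with $X$ uniform on $[d]$ and $\E[Y\mid X=j]=\alpha\sigma_j$. Group $0$ has the remaining mass, with $X=0$ and $\E Y=\alpha$. The target is concentrated on group $1$, so $\|q-p\|_*=\chi$.

The Bayes model $h_\sigma$ has risk $(1-\alpha)/2$ in both groups. Flipping $\sigma_j$ changes the law of the sample by at most $3\alpha^2nM/d\le3/16$ in Kullback--Leibler (KL) divergence. By Pinsker's inequality, the learner errs at $j$ with probability at least $1/4$. Let $\Phi$ be the fraction of the points $j$ at which it errs.

This construction settles $\chi=0$ for constant $V$. In Constructions 2--4 we assume $\chi>0$.

\medskip\noindent\textbf{Construction 2: the logarithmic term.}
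Put
\[
\vartheta=\min\{1,\chi\},\qquad M=\frac{1+\vartheta^2}{1+\chi^2},\qquad K=\Big\lfloor\min\Big\{\frac{k-1}{2d},\ \log_8\frac{nM}d\Big\}\Big\rfloor .
\]
If $K<23$, the middle term in the brackets of \eqref{eq:eps} is $O(d)$, and Construction 1 suffices. Otherwise that term is at most $CKd$.

By the Varshamov--Gilbert bound \cite[Lemma 4.7]{massart}, there is $\cC\subset\{\pm1\}^K$ with $\log|\cC|\ge K/8$ and $\ip x{x'}\le K/2$ for distinct $x,x'\in\cC$. The feature space is $\{0\}\cup([d]\times\cC)$. For $s=(s_1,\dots,s_d)\in\cC^d$, let $h_s$ equal $+1$ exactly at the points $(j,s_j)$. The class $\cH=\{h_s\}$ has VC dimension at most $d$, because no two points with the same $j$ can both be labeled $+1$. Draw $s$ uniformly, and put $\eta=(Kd/(320nM))^{1/2}$. Since $8^K\le nM/d$, we have $\eta|\cC|\le\eta2^K\le1/16$.

There are groups $(j,i,b)\in[d]\times[K]\times\{\pm1\}$, each of mass $M/(2Kd)$. In group $(j,i,b)$, each point $(j,x)$ with $x\in\cC$ has probability $\eta$ and conditional label mean $(bx_i-3\vartheta/4)/2$. The remaining probability is at $X=0$. The label distribution there is chosen so that, in this group,
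\[
\Pr(Y=1)=\tfrac14+\tfrac\eta2\big(bs_{j,i}-\tfrac34\vartheta\big).
\]
This forces $\Pr(X=0,Y=1)\in[1/8,5/16]$ and $\Pr(X=0,Y=-1)\ge5/8$. One further group has mass $1-M$, with $X=0$ and $\Pr(Y=1)=1/4$. By construction, $h_s$ has risk exactly $1/4$ in every group.

Let $q_{j,i,b}=(1+\vartheta bs_{j,i})/(2Kd)$. Then $\|q-p\|_*^2=(1+\vartheta^2)/M-1=\chi^2$. The margin at $0$ is negative, and the margin at $(j,x)$ is
\[
\frac{\eta\vartheta}{2d}\Big(\frac{\ip x{s_j}}K-\frac34\Big).
\]
So $h_s$ is the unique Bayes classifier. Any disagreement with it on the block $\{j\}\times\cC$ costs at least $\eta\vartheta/(8d)$.

In the training distribution, changing $s_j$ affects only the two outcomes with $X=0$ in the groups $(j,i,b)$. It changes their probabilities by at most $\eta$. Bounding KL divergence by chi-square divergence, the laws of the sample differ by at most
\[
n\frac Md\,\eta^2\Big(8+\frac85\Big)\le\frac K{32}.
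\]
By Fano's inequality, given the other blocks of $s$, the learner disagrees with $h_s$ on block $j$ with probability at least $1-(K/32+\log2)/(K/8)\ge1/2$. Let $\Phi$ be the fraction of such blocks. Since $\vartheta^2/M\ge\chi^2/2$, we may take $\alpha=\eta\vartheta/8\ge c\chi\sqrt{Kd/n}$.

\medskip\noindent\textbf{Construction 3: the term $\sqrt k(dm)^{1/4}$.}
Let $K=\lfloor(k-1)/(2d)\rfloor$. If $K<32$, the term is $O(d)$, so assume $K\ge32$. Use the class of Construction 1. For $j\in[d]$ and signs $\sigma,t$, let $Q_{j,\sigma,t}$ be the law
\[
(X,Y)=\begin{cases}(j,\sigma t)&\text{with probability }1/4,\\ (0,-t)&\text{with probability }1/4,\\ (0,1)&\text{with probability }1/2.\end{cases}
\]
Its average $\bar Q_j$ over $t$ does not depend on $\sigma$. Let $Q_0$ be the law with $X=0$ and $\Pr(Y=-1)=1/4$. A classifier in $\cH$ with $h(j)=\sigma$ has risk $1/4$ under both laws $Q_{j,\sigma,\pm1}$. Every classifier in $\cH$ has risk $1/4$ under $\bar Q_j$ and under $Q_0$.

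For a small constant $c_0\le1$, put
\[
\lambda=c_0\min\{n/k,\ (dm)^{1/4}/\sqrt k\}\le1 .
\]
Let $\pi=m/(2k)$ if $p$ is unknown, and $\pi=0$ if $p$ is known. Draw $\sigma\in\{\pm1\}^d$ uniformly. Each block $j\in[d]$ has $K$ pairs of groups, and the members of a pair are indexed by $b=\pm1$. Independently, each pair is of one of two kinds.
\begin{itemize}
\item With probability $\pi$ it is a \emph{decoy}. Both members have weight $1/2$ and law $\bar Q_j$.
\item Otherwise it is \emph{informative}. It draws a uniform sign $s$, and member $b$ has weight $\lambda/2$ and law $Q_{j,\sigma_j,bs}$.
\end{itemize}
One further group has weight $20n$ and law $Q_0$. Let $\Omega$ be the total weight, and let $p$ be the weights divided by $\Omega$.

Let $L_j$ be the number of informative pairs in block $j$, and $L=\sum_jL_j$. Let $S$ be the set of informative groups with $bs=1$. Put
\[
q=(1-w)p+w\,p(\cdot\mid S),\qquad w=\min\{1,\chi\sqrt{p(S)}\},
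\]
with $q=p$ if $L=0$. For $L>0$ we have $\|q-p\|_*^2\le w^2/p(S)\le\chi^2$. The margin at $0$ is positive. Under $p$, the contributions of the two members of a pair at $j$ cancel. So the margin at $j$ is $\sigma_jwL_j/(4L)$, read as zero if $L=0$. Every target minimizer therefore agrees with $\sigma_j$ whenever $L_j>0$, and has risk $1/4$ in every group.

Extend the sample to an infinite sequence, and consider an observer who sees its first $N'\sim\mathrm{Poisson}(\Omega)$ terms. This is equivalent to observing an independent Poisson process for each group, with total intensity equal to its weight. Given $\sigma$, the data from different pairs are independent, and only block $j$ carries information on $\sigma_j$. Let $P_\pm$ be the law of the data from one pair in block $j$ when $\sigma_j=\pm1$. These data are a count $l$ and a sequence $o$ of $l$ triples $(b,X,Y)$. Because we average over $s$, the laws $P_+$ and $P_-$ agree on $\{l\le1\}$.

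If $p$ is known, the total variation distance for the whole block is thus at most $K\lambda^2/2\le c_0^2$. If $p$ is unknown, let $\nu$ be the law of $(b,X,Y)$ in a decoy pair. Since $Q_{j,\sigma_j,t}\le2\bar Q_j$,
\[
|P_+(l,o)-P_-(l,o)|\le\frac{(2\lambda)^l}{l!}\nu^{\otimes l}(o),\qquad P_-(l,o)\ge\frac\pi{e\,l!}\nu^{\otimes l}(o).
\]
The chi-square divergence of $P_+$ from $P_-$ is at most $(e/\pi)\sum_{l\ge2}(4\lambda^2)^l/l!\le C\lambda^4/\pi$. The KL divergence for the block is then at most $CK\lambda^4/\pi\le Cc_0^4$. In both cases, for small $c_0$, any guess of $\sigma_j$ by the observer is wrong with probability at least $9/20$.

Each of the events
\[
N'\ge n,\qquad\Omega\le26n,\qquad L\ge Kd/4,\qquad L_j\ge K/4
\]
fails with probability at most $1/20$. The first follows from $\Omega\ge20n$. For the second, the informative pairs weigh at most $n$ and the expected number of decoys is at most $n/4$, so Markov's inequality applies. The last two follow from Hoeffding's inequality, since $\pi\le1/2$ and $e^{-K/8}\le1/20$.

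When $N'\ge n$, the observer can run the learner. So with probability at least $1/4$, the learner errs at $j$ and all four events hold. Let $\Phi$ be the fraction of such $j$. On these events $p(S)=\lambda L/(2\Omega)\ge c\lambda k/n$, and the error at $j$ costs at least $w/(16d)$. We may therefore take
\[
\alpha=c\min\Big\{1,\ \chi\min\big\{1,\ \sqrt k(dm)^{1/4}/n\big\}^{1/2}\Big\}.
\]

\medskip\noindent\textbf{Construction 4: the term $\chi\gamma$.}
Let $\gamma>0$, and use the class of Construction 1 with $d=1$. Groups $t=\pm1$ have mass $\gamma^2/2$ and laws $Q_{1,1,t}$. A third group has the remaining mass and law $Q_0$. Both profiles in the class are within $\gamma$ of $\frac14\one$.

For a uniform sign $\sigma$, let $q=(1-w)p+w\delta_\sigma$, where $w=\min\{1,\chi\gamma/\sqrt2\}$. Then $\|q-p\|_*\le\chi$, the margin at $0$ is positive, and the margin at $1$ is $\sigma w/4$. The sample is independent of $\sigma$. Take $\alpha=w/4$, and let $\Phi$ indicate an error at $1$.

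\medskip\noindent\textbf{Equalized odds.}
Use the constructions above with $\lfloor k/2\rfloor$ in place of $k$, which changes the bound by a constant factor. For an independent uniform sign $\iota$, replace $(X,Y)$ by $(X',Y')=((X,\iota),\iota Y)$, and replace each $h$ by $(x,\iota)\mapsto\iota h(x)$. This preserves the losses and the VC dimension. The label $Y'$ is uniform and independent of $(X,A,Y)$. Hence, for $V=Y'$,
\[
R_{a,y}=R_a,\qquad p_{a,y}=p_a/2,\qquad q_{a,y}=q_a/2 .
\]
So $\chi$ and $\gamma$ are preserved, and the label marginal does not shift. The new sample can be simulated from the old one. Any classifier $f(x,\iota)$ has the same target risk as the randomized classifier $x\mapsto\iota f(x,\iota)$ in the original problem. All four lower bounds therefore transfer.

For the term $\Delta$, let $X$ and $A$ be constant, and let $\cH$ consist of the two constant classifiers, both of which are fair. Put $\alpha=\min\{1,\Delta\}$. Let $\tP(Y=1)=1/2$ and $P^*(Y=\sigma)=(1+\alpha)/2$ for a uniform sign $\sigma$. Then $q=q'$ and $\|q'-p\|_1=\alpha$. The sample is independent of $\sigma$, and a wrong label costs $\alpha$. \qed

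\subsection{Proofs of Theorem \ref{thm:RP} and Corollary \ref{cor:minimax}}

Take $\delta=1/10$ in Theorem \ref{thm:upper}. Since $|\cV|\le2$, we have $d\le D\le6d$, and so $\eps(D,\chi)\le\sqrt6\,\eps(d,\chi)$. If $\gamma=0$ or $p$ is known, then $\bar\gamma=\gamma$. The upper bounds follow from \eqref{eq:upB} and $\cE\le1$. The lower bounds are given by Theorem \ref{thm:lower}. \qed

\end{document}
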